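# A Power Law for the Optimal Velocity Projection Loss in Smooth Nonlinear Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otto, Macchio, and Rowley train nonlinear projections with a reconstruction and velocity projection (RVP) loss. We determine how small this loss can be when its time weight is held fixed. Consider a smooth autonomous system with $n$ states, $p$ independent linear outputs, and countably many equilibria. Let the latent dimension be $r=\nu p$, with $\nu\ge2$ and $n>2r+p$. We keep the decoder well conditioned with bounded derivatives, and allow the latent vector field and its derivatives to have size $L$. If the output and its first $\nu$ derivatives have a nonsingular joint distribution, the optimal loss decays like $L^{-2(\nu-1)}$, up to an error in the exponent that vanishes as more derivatives are bounded. This rate is attained by models that merely extrapolate with a polynomial. Constrained autoencoders attain it when the data lie on a manifold of sufficiently low dimension. For linear projections of scalar-output linear systems with enough unexcited modes and no exact model of order $r$, we find the leading constant and the limiting poles of the optimal models. These models can have relative forecast error near one where an orthogonal projection has error near zero. A modified residual removes this defect for stable linear models.

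> **A reduced model is often trained by checking that its velocity agrees with the velocity of compressed data, which is much cheaper than checking its forecasts. When the state space has spare dimensions, the model can pass this test by storing time derivatives of the output in very small latent variables. We measure how much it gains, and prove that no comparably smooth model gains appreciably more when the data are sufficiently varied.**

## I. Introduction

A projection-based reduced-order model (ROM) is specified by a manifold and by the fibers along which states are sent to it. Otto, Macchio, and Rowley [1] learn both with an autoencoder whose layers undo one another. Their best forecasts come from the RVP loss, which compares the ROM velocity with the velocity of projected data. Their Proposition 1 shows that this loss controls the forecast error if its time weight grows exponentially with the Lipschitz constant of the ROM. That constant is unknown during training, so they fix the weight in advance. They also observe that, unlike the loss of Champion et al. [2], RVP is unaffected by rescaling the latent variables. Their training examples have three states, and they leave larger systems for future work.

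Later theory has addressed other questions. Brivio and Franco [3] bound the reconstruction error of this architecture, Kvalheim and Sontag [4] study topological obstructions, and Ballini et al. [5] analyze the convergence of autoencoder models. Farenga and Manzoni [6] describe a degeneracy of simulation-based losses over long horizons. We know of no earlier result on the optimal value of the RVP loss or on its minimizers.

We show that oblique fibers bring back the scaling freedom that RVP was designed to remove. With one output, $r\ge2$ latent variables, and more than $2r+1$ states, a ROM with Lipschitz constant $L$ can reach loss $O(L^{-2(r-1)})$ without improving its forecasts. This holds for every smooth autonomous system with countably many equilibria and bounded training trajectories. Our main result is the matching lower bound on the exponent. It covers all models with sufficiently many bounded derivatives, under a nonsingularity condition on the data.

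Several ingredients are classical. Derivative coordinates appear in Packard et al. [7], and we scale them as in high-gain observers [8]. The ability of oblique linear projections to produce nearly arbitrary reduced models was studied by Gallivan, Vandendorpe, and Van Dooren [9]. The equation-error fit that emerges in the linear case is known to overweight high frequencies [10]. Our lower bound uses Yomdin's method of covering a smooth image by polynomial pieces [11].

Section II fixes notation and gives an example. Section III states the nonlinear bounds, Section IV identifies the linear minimizers, and Section V gives the modified residual. The longer proofs are in the appendices.

## II. Projection-based models and their residuals

The full-order model is
$$\dot x=f(x),\qquad y=Cx,$$
where $f$ is smooth on $\mathbb R^n$ and $C\in\mathbb R^{p\times n}$ has rank $p$. The initial state is random, and all training trajectories stay in a compact set $K$ for $0\le t\le T$.

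A *pair* consists of smooth maps $\psi_e:\mathbb R^n\to\mathbb R^r$ and $\psi_d:\mathbb R^r\to\mathbb R^n$ with $\psi_e\circ\psi_d=\mathrm{Id}$. Its latent vector field and output map are
$$V(z)=D\psi_e(\psi_d(z))\,f(\psi_d(z)),\qquad G(z)=C\psi_d(z).$$
Its forecast is $\hat y=G(\hat z)$, where $\dot{\hat z}=V(\hat z)$ and $\hat z(0)=\psi_e(x(0))$.

A *constrained autoencoder* is a pair composed of matching layers $x\mapsto\sigma_-(\Psi^\top(x-b))$ and $z\mapsto\Phi\sigma_+(z)+b$. Here $\Psi^\top\Phi=I$, and $\sigma_\pm$ are the mutually inverse hyperbolic activations of [1].

Along a training trajectory, put
$$z=\psi_e(x),\qquad \eta=y-G(z),\qquad \rho=\dot z-V(z).$$
The RVP loss is
$$J=\mathbb E\int_0^T\Big(|\eta|^2+w(t)\,|D\psi_d(z)\rho|^2\Big)\,dt. \tag{1}$$
We allow any fixed continuous weight $w$ on $[0,T]$ that is positive on $[0,T)$. This includes the weights used in [1].

**Example 1 (Two idle states).** Take the impulse response studied in Example 2 of [1],
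$$\dot x_1=-x_1+100x_3,\qquad \dot x_2=-2x_2+100x_3,\qquad \dot x_3=-5x_3,$$
with $x(0)=(1,1,1)$ and $y=x_1+x_2+x_3$. There, a rank-two RVP model is almost as good as balanced truncation. Append the states $\dot x_4=-x_4+x_5$ and $\dot x_5=-x_5$, initially zero. They are neither excited nor observed. Now set
$$\psi_d(z)=(z_1,0,0,0,z_2),\qquad \psi_e(x)=\Big(y+\lambda x_4,\ \frac{196x_3-x_2}{\lambda}+x_5\Big).$$
This is a pair, and $V(z)=(-z_1+\lambda z_2,-z_2)$. On the data, $z=(y,(\dot y+y)/\lambda)$, so
$$\eta=0,\qquad \rho=\big(0,\ (\ddot y+2\dot y+y)/\lambda\big).$$
Thus $J\to0$ as $\lambda\to\infty$. The forecast, however, is $(3+195t)e^{-t}$ for every $\lambda$. At $t=1$ it is about $73$, while the true output is about $14$.

## III. The optimal loss for nonlinear projections

To exclude space-filling manifolds, fix a constant $R\ge1$ and let $B\subset\mathbb R^r$ be the closed ball of radius $R$ about the origin. For $k\ge1$, let $\mathcal A_k(L)$ consist of the pairs for which $\psi_e(K)\subset B$ and, throughout $B$:

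1. the derivatives of $\psi_d$ of orders $1,\dots,k$ have norm at most $R$;
2. the smallest singular value of $D\psi_d$ is at least $1/R$;
3. the derivatives of $V$ of orders $0,\dots,k$ have norm at most $L$.

Write $J_k^*(L)$ for the infimum of (1) over $\mathcal A_k(L)$.

### A. Hiding derivatives in the latent space

**Theorem 1 (Upper bound).** *Suppose that $f$ has countably many equilibria, that $r=\nu p$ with an integer $\nu\ge2$, and that $n>2r+p$. For each sufficiently large $R$ there is a constant $c_0$ such that the following hold for all $L\ge2R$.*

*(a) Some pair belongs to every $\mathcal A_k(L)$ and satisfies*
$$J\le c_0L^{-2(\nu-1)}, \tag{2}$$
*although all its forecasts are polynomials in $t$ of degree less than $\nu$.*

*(b) Suppose also that $K$ lies in a compact smooth $d$-dimensional submanifold and that $n>2\max(d,r+1)+r$. Then, for each $k$, (2) holds for a constrained autoencoder in $\mathcal A_k(L)$. Its forecasts from the training initial states can be made arbitrarily close, uniformly on $[0,T]$, to the Taylor polynomials of $y$ of degree $\nu-1$ at $t=0$. Its depth may depend on $L$, $k$, and this tolerance.*

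*Proof.* We encode the data as $(y,\dot y/\lambda,\dots,y^{(\nu-1)}/\lambda^{\nu-1})$, with $\lambda$ proportional to $L$. We then tilt the fibers so that the ROM is a chain of integrators. Only its last equation has a residual. The details are in Appendix A. ∎

Unless the outputs are themselves such polynomials, the forecast error of these models stays bounded away from zero while the loss vanishes.

**Remark 1 (Full-state output).** The construction also applies when $C=I$. If $f$ has countably many equilibria and $n>4q$, the infimum of $J$ over pairs of rank $2q$ is at most the reconstruction error of $q$ proper orthogonal decomposition (POD) modes. This value is approached by models that extrapolate linearly in time. See Appendix A.

### B. A matching lower bound

Some hypothesis is needed to exclude systems with an exact ROM. We use the following one.

**(H$_j$)** For $t$ uniform on $[0,T]$ and independent of $x(0)$, the distribution of $(y(t),\dot y(t),\dots,y^{(j)}(t))$ is not singular with respect to Lebesgue measure on $\mathbb R^{p(j+1)}$.

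For example, (H$_j$) holds if $x(0)$ has a positive density near a point where the map from states to these derivatives is a submersion. It also holds for a scalar-output linear system when $x(0)$ has a density on an observable invariant subspace of dimension greater than $j$. It is therefore compatible with both parts of Theorem 1.

**Theorem 2 (Lower bound).** *Let $r\le\nu p$ and assume (H$_\nu$). For every $\delta>0$ there is a $k$, depending only on $\delta,\nu,p$, such that*
$$J_k^*(L)\ge L^{-2(\nu-1)-\delta}$$
*for all sufficiently large $L$.*

*Proof.* See Appendix B. ∎

Under the hypotheses of both theorems, for large $k$ and then large $L$,
$$\boxed{\,L^{-2(\nu-1)-\delta}\ \le\ J_k^*(L)\ \le\ c_0L^{-2(\nu-1)}.\,}$$
The exponent depends only on the number of latent variables per output.

The output derivatives of an $r$-dimensional model lie on an $r$-dimensional set, but this fact alone does not prove Theorem 2. A fast model could jump among branches of that set and obtain the correct derivative on average. Indeed, Rubel [12] found a single algebraic differential equation whose solutions approximate every continuous function. Our proof shows that such jumps must spend most of their time away from the data. It never uses that $V$ comes from a projection, so the theorem also applies to independently learned latent vector fields.

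A weaker power law survives when only first derivatives are bounded.

**Proposition 1 (Lipschitz models).** *If $r\le\nu p$ and (H$_{2\nu-1}$) holds, then $J_1^*(L)\ge c_1L^{-2(2\nu-1)}$ for some $c_1>0$ and all large $L$.*

*Proof.* This is a volume estimate, given in Appendix B. ∎

## IV. Minimizers in the linear case

Let $f(x)=Ax$ and $p=1$. Write a rank-$r$ linear projection as $P=\Phi\Psi^\top$, where $\Psi^\top\Phi=I$ and $\Phi$ has orthonormal columns. Its ROM has matrix $M=\Psi^\top A\Phi$ and Lipschitz constant $\|M\|$. Let $J_{\rm lin}^*(L)$ be the infimum of $J$ subject to $\|M\|\le L$.

Let $\mathcal V$ be the smallest $A$-invariant subspace containing the training initial states. We assume that there are enough unexcited modes:

**(U)** The map induced by $A$ on $\mathbb R^n/\mathcal V$ has a minimal polynomial of degree at least $2r$.

With $\partial=d/dt$, the *equation error* of a real polynomial $\chi$ is
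$$Q(\chi)=\mathbb E\int_0^T w(t)\,|\chi(\partial)y|^2\,dt.$$

**Theorem 3 (Leading constant and limiting poles).** *Let $r\ge2$, assume (U), and suppose that $Q$ is positive definite on polynomials of degree at most $r$. Let $\chi_*$ minimize $Q$ among monic polynomials of degree $r$. Then*
$$\lim_{L\to\infty}L^{2(r-1)}J^*_{\rm lin}(L)=\frac{Q(\chi_*)}{\|C\|^2}.$$
*If projections $P_L$ satisfy $\|M_L\|\le L$ and $J(P_L)/J^*_{\rm lin}(L)\to1$, then $\det(sI-M_L)\to\chi_*(s)$.*

We call such a family $P_L$ *asymptotically optimal*. Its forecasts can be poor even when the system is normal.

**Corollary 1.** *For every $r\ge2$ and $\delta\in(0,1)$, there is a system with $3r+1$ states, a symmetric negative definite $A$, and one training trajectory, with the following properties. An orthogonal projection of rank $r$ has relative $L^2(0,T)$ forecast error at most $\delta$. Every asymptotically optimal family has relative error at least $1-\delta$ for all large $L$.*

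*Proof.* Both results are proved in Appendix C. ∎

**Remark 2 (The best amplification factor).** Assume the hypotheses of Theorem 3, and let $w$ be at least a positive multiple of $T-t$, as in [1]. Restrict to matrices $M$ with $\|M\|\le L$ and spectrum in the closed left half-plane. The least $\Gamma(L)$ for which
$$\mathbb E\|y-\hat y\|_{L^2(0,T)}^2\le\Gamma(L)\,J$$
always holds then has order exactly $L^{2(r-1)}$. For the upper bound, use $\|e^{tM}\|\le\sum_{j<r}(2Lt)^j/j!$ [13] in the variation-of-constants formula and apply Cauchy–Schwarz. For the lower bound, take $\chi=s^r$ in the construction of Appendix C. For these models, the exponential factor of [1, Proposition 1] can be reduced to this power and no further.

## V. A residual bound that is attained

The loss (1) measures $\rho$ by its size in the state space, which can be unrelated to its effect on future outputs. For stable linear ROMs, that effect can be measured without simulating the model. The identity in the next proof is the classical all-pass identity for an observable pair; see Glover [14].

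**Theorem 4.** *Suppose that $V(z)=Mz$ and $G(z)=cz$, with $M$ Hurwitz and $(M,c)$ observable. Let $W$ solve $M^\top W+WM+c^\top c=0$. For every trajectory and every horizon $T\le\infty$,*
$$\|y-\hat y\|_{L^2(0,T)}\le\|\eta\|_{L^2(0,T)}+\int_0^T\big|W^{1/2}(\rho+W^{-1}c^\top\eta)\big|\,dt. \tag{3}$$
*Suppose further that $T=\infty$, $p=1$, $f(x)=Ax$ with $A$ Hurwitz, and (U) holds. Then every such $(M,c)$ of order $r$ comes from a linear projection for which, on each training trajectory, both sides of (3) equal $\min_{z_0}\|y-ce^{tM}z_0\|_{L^2(0,\infty)}$.*

*Proof.* Split $z-\hat z=\xi_1+\xi_2$, with zero initial values and
$$\dot\xi_1=M\xi_1-W^{-1}c^\top\eta,\qquad \dot\xi_2=M\xi_2+\rho+W^{-1}c^\top\eta.$$
Then $y-\hat y=(\eta+c\xi_1)+c\xi_2$, and
$$\partial(\xi_1^\top W\xi_1)=|\eta|^2-|\eta+c\xi_1|^2. \tag{4}$$
Hence $\|\eta+c\xi_1\|\le\|\eta\|$. Since $\|ce^{tM}v\|_{L^2(0,\infty)}=|W^{1/2}v|$, Minkowski's inequality bounds $\|c\xi_2\|$ by the integral in (3). Attainment is proved in Appendix C. ∎

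Under the last hypotheses, the infimum of the mean square of the right side of (3) equals the best mean-square forecast error of any stable observable linear model of order $r$.

## VI. Conclusion

Given spare state dimensions and nonsingular output data, the optimal RVP loss of smooth models follows a power law whose exponent is independent of the dynamics. A small loss is therefore informative only together with a measure of how strongly the ROM amplifies residuals.

These results do not contradict Proposition 1 of [1], whose weight uses the true Lipschitz constant. The three-state experiments there also fall outside our dimension hypotheses. We have studied infima for autonomous systems, and we make no claim about which models gradient descent finds. When only first derivatives are bounded, Theorem 1 and Proposition 1 leave the exponent between $2(\nu-1)$ and $2(2\nu-1)$. Closing that gap and extending Theorem 4 to nonlinear ROMs remain open.

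## Appendix A: Constructing the projections

Let $\mu(U)=\mathbb E\int_0^T\mathbf 1_U(x(t))\,dt$. We first choose a flat manifold.

**Lemma 1.** *Under the hypotheses of Theorem 1, consider parameters $x_*\in\mathbb R^n$ and $\Phi\in\mathbb R^{n\times r}$ with $Cx_*=0$ and $C\Phi=[I_p\ \ 0]$. For almost every choice, $\Phi$ is injective and $\mathcal M=x_*+\operatorname{Range}\Phi$ has these properties:*

1. *$f(x)\notin\operatorname{Range}\Phi$ for all $x\in\mathcal M$;*
2. *$\liminf_{s\downarrow0}s^{-2}\mu(\mathcal M_s)=0$, where $\mathcal M_s$ is the closed $s$-neighborhood of $\mathcal M$;*
3. *$\mathcal M$ misses a given submanifold of dimension less than $n-r$.*

*Proof.* Injectivity is generic. Let $\Pi$ be the orthogonal projection onto $\ker C$. Where $v\ne0$, the map
$$(x_*,\Phi,z,v)\mapsto\Pi\big(f(x_*+\Phi z)-\Phi v\big)$$
is a submersion. Indeed, if $C\Delta=0$, then varying $\Phi$ by $\Delta$ and $x_*$ by $-\Delta z$ changes its value by $-\Delta v$. Its zero set therefore has codimension $n-p>2r$, and projects to a null set of parameters. The case $v=0$ requires $x_*+\Phi z$ to be one of countably many equilibria, and each such condition has codimension at least $n-p>r$. This proves property 1.

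For fixed $\Phi$, the quotient map $\ker C\to\mathbb R^n/\operatorname{Range}\Phi$ is onto. By Fubini's theorem, the integral of $\mu(\mathcal M_s)$ over any bounded set of $x_*$ is $O(s^{n-r})$. Since $n-r\ge3$, Fatou's lemma gives property 2. A submanifold of dimension less than $n-r$ has null image in this quotient, which gives property 3. ∎

*Proof of Theorem 1(a).* Fix parameters from Lemma 1 and set $\psi_d(z)=x_*+\Phi z$. Define $h_0(x)=Cx$ and $h_{j+1}=Dh_j\,f$, so that $h_j(x(t))=y^{(j)}(t)$. Let $u(x)=\Phi^+(x-x_*)$, where $\Phi^+$ is the pseudoinverse. Take $R$ at least twice each of
$$1,\qquad \|\Phi\|,\qquad \|\Phi^+\|,\qquad \max_K|u|,\qquad \max_K|(h_0,\dots,h_{\nu-1})|.$$
Put $\lambda=L/(2R)\ge1$. Writing $z=(z_0,\dots,z_{\nu-1})$ in blocks of size $p$, define
$$V_\lambda(z)=\lambda(z_1,\dots,z_{\nu-1},0),\qquad \psi^0=(h_0,\lambda^{-1}h_1,\dots,\lambda^{1-\nu}h_{\nu-1}).$$

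The normal component $f_\perp(z)=(I-\Phi\Phi^+)f(\psi_d(z))$ never vanishes. With $u=u(x)$, set
$$\psi^1(x)=u+\big[V_\lambda(u)-\Phi^+f(\psi_d(u))\big]\frac{\langle f_\perp(u),\,x-\psi_d(u)\rangle}{|f_\perp(u)|^2}.$$
At $x=\psi_d(z)$ we have $\psi^1=z$ and $D\psi^1f=V_\lambda(z)$.

Choose a smooth cutoff $\beta_s$ with values in $[0,1]$, supported in $\mathcal M_s$, equal to one near $\mathcal M$, and with gradient $O(1/s)$. Let
$$\psi_e=\beta_s\psi^1+(1-\beta_s)\psi^0.$$
This gives a pair with $V=V_\lambda$ and $G(z)=z_0$, so its forecasts are polynomials of degree less than $\nu$. For small $s$ it satisfies the conditions defining every $\mathcal A_k(L)$ with strict inequalities.

Outside $\mathcal M_s$ we have $\eta=0$ and $\rho=(0,\dots,0,\lambda^{1-\nu}y^{(\nu)})$. On $K\cap\mathcal M_s$, the integrand of (1) is $O(s^{-2})$ for fixed $L$. By Lemma 1 we can choose $s$ to make this second contribution arbitrarily small. Hence
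$$J\le\lambda^{-2(\nu-1)}\Big(1+\|\Phi\|^2\,\mathbb E\int_0^Tw\,|y^{(\nu)}|^2dt\Big).$$
Choose $c_0$ so that (2) follows with strict inequality. ∎

For Remark 1, let $U$ contain the $q$ POD modes and put $r=2q$. When $n>2r$, the proof of Lemma 1 works with unconstrained parameters and $\Pi=I$. Choose $x_*$ near zero and the first block of $\Phi$ near $U$. Repeat the construction with $h_0(x)=U^\top x$ and $\nu=2$. Outside $\mathcal M_s$, the residual $\rho$ is $O(1/\lambda)$, and $\eta$ can be made arbitrarily close to $x-UU^\top x$.

To pass to networks, let $\pi:\mathbb R^n\to\mathbb R^r$ select the first $r$ coordinates and let $\iota z=(z,0)$. The next lemma follows the splitting approach of Duan et al. [15].

**Lemma 2.** *Let $H$ be a composition of invertible affine maps and smooth shears $(z,q)\mapsto(z+h(q),q)$. For every $k$, the pair $(\pi H,H^{-1}\iota)$ is a limit of constrained autoencoders in $C^k$ on compact sets.*

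*Proof.* Let $\mathcal G$ be the group generated by the invertible affine maps and the elementwise map $\sigma_-$. The symmetry of the hyperbola gives $\sigma_+(t)=-\sigma_-(-t)$. For $F\in\mathcal G$ we can therefore write
$$\sigma_+\circ F=A_0\circ(\sigma_-\circ A_1)\circ\dots\circ(\sigma_-\circ A_m)$$
with invertible affine $A_i$. Use $\sigma_-\circ A_i$ as square encoder layers and their inverses as decoder layers. Use $\sigma_-\pi A_0$ and $A_0^{-1}\iota\sigma_+$ as the innermost layers. Since $\sigma_+(0)=0$, the resulting autoencoder is $(\pi F,F^{-1}\iota)$.

It remains to approximate a shear and its inverse within $\mathcal G$. Conjugating translations by $\sigma_+$ and then by affine maps shows that $\mathcal G$ contains the flow of every field
$$x\mapsto\varphi(a\cdot x+b)\,v,\qquad a\cdot v\ne0,\qquad \varphi=\sigma_+'\circ\sigma_-.$$
The function $\varphi$ is smooth, bounded, and nonconstant. For such a function, linear combinations of $\varphi(a\cdot x+b)$ are dense in $C^k$ on compact sets [16]. The condition $a\cdot v\ne0$ can be met by perturbation. By the Lie–Trotter formula, the time-one map of a sum of these fields, together with its inverse, is a local $C^k$ limit from $\mathcal G$. A shear is the time-one map of $(h(q),0)$, so continuous dependence of flows completes the proof. ∎

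*Proof of Theorem 1(b).* Let $\mathcal N$ be the submanifold containing $K$. By Lemma 1 we may arrange in part (a) that $\mathcal M_s\cap\mathcal N=\emptyset$. The forecasts from training initial states are then the stated Taylor polynomials. Let $B'$ be a closed ball whose interior contains $B$ and all the corresponding latent trajectories on $[0,T]$. For small $s_0$,
$$S=\mathcal N\cup\{\psi_d(z)+s'f(\psi_d(z)):z\in B',\ |s'|\le s_0\}$$
is a disjoint union of compact embedded manifolds, possibly with corners, of dimensions $d$ and $r+1$.

Since $n-r>2\max(d,r+1)$, Whitney's projection argument gives a linear surjection $\Pi_1:\mathbb R^n\to\mathbb R^{n-r}$ that embeds $S$. Complete it to an invertible linear map $(\Pi_0,\Pi_1)$. There is a smooth $h$ such that $\tilde\psi(x)=\Pi_0x+h(\Pi_1x)$ agrees with $\psi_e$ on $S$. The map
$$H(x)=\big(\tilde\psi(x),\ \Pi_1x-\Pi_1\psi_d(\tilde\psi(x))\big)$$
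is a shear composed with invertible affine maps, and $H(\psi_d(z))=(z,0)$ on $B'$.

Thus $(\pi H,H^{-1}\iota)$ has the same encoder on $\mathcal N$, and the same decoder and vector field on $B'$, as the pair in part (a). Apply Lemma 2 with $k+1$ derivatives. The loss, the bounds defining $\mathcal A_k(L)$, and the forecasts all converge, and the required inequalities were strict. ∎

## Appendix B: Proofs of the lower bounds

Constants implicit in $\lesssim$ are independent of $L$ and of the pair. Vectors carry the maximum norm. Sets of pairs $(x(0),t)$ carry the product of the training distribution and Lebesgue measure, and $\|\cdot\|_I$ is the corresponding $L^2$ norm over $t\in I$.

Hypothesis (H$_j$) provides a compact interval $I\subset(0,T)$ and a set $\mathcal E$ of positive measure, with times in $I$, on which $(y,\dots,y^{(j)})$ has a bounded density. To obtain it, discard the singular part of the distribution and truncate the remaining density. Fix compact intervals $I\subset I'\subset I''\subset(0,T)$, each in the interior of the next. By (1) and the conditioning of the decoder,
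$$\|\eta\|_{I''}+\|\rho\|_{I''}\lesssim\sqrt J. \tag{5}$$

*Proof of Theorem 2.* After renaming $\delta$, it suffices to fix $\delta\in(0,1)$ and rule out pairs with
$$\sqrt J\le\theta:=L^{-(\nu-1)-\delta}$$
for arbitrarily large $L$. Set
$$a=L^{-\delta/12},\qquad \varepsilon=a^3,\qquad \tau=L^{-1-\delta/(2\nu)}.$$
Choose integers $N\ge2\nu^2/\delta$ and $m\ge24\nu p(\nu+1)/\delta$, and let $k=N+m+\nu$.

**Step 1: The lower derivatives nearly agree.** Define $G_0=G$ and $G_{j+1}=DG_j\,V$. On $B$,
$$|D^iG_j|\lesssim L^j\qquad(1\le i+j\le k). \tag{6}$$
The errors $e_j(t)=G_j(z(t))-y^{(j)}(t)$ satisfy
$$e_0=-\eta,\qquad \dot e_j=e_{j+1}+\rho_j,\qquad |\rho_j|\lesssim L^j|\rho|, \tag{7}$$
where $\rho_j=DG_j(z)\rho$ and $j<N$. Integrate (7) repeatedly, using $L\tau\le1$ and $|e_N|\lesssim L^N$. For $0\le s\le\tau$ this gives
$$\Big|\sum_{j<N}e_j(t)\frac{s^j}{j!}\Big|\lesssim|\eta(t+s)|+\int_0^\tau|\rho(t+s')|\,ds'+(L\tau)^N.$$
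Average over $s\in[0,\tau]$. By equivalence of norms on polynomials of degree less than $N$, the average of the left side controls each $\tau^j|e_j(t)|$. Our choice of $N$ gives $(L\tau)^N\le\theta$. With (5), we obtain
$$\|e_j\|_{I'}\lesssim\tau^{-j}\theta\le L^{-\delta/2},\qquad \|\rho_j\|_{I'}\lesssim L^{-\delta}\qquad(j<\nu). \tag{8}$$

**Step 2: The model derivatives occupy little volume.** For each output component $i$, let $S_i\subset\mathbb R^{\nu p+1}$ be the image of $B$ under
$$(G_0,\dots,G_{\nu-1},G_\nu^i).$$
Cover $B$ by $O(h^{-r})$ cubes of side $h=L^{-(\nu+1)/m}$. By (6), on the part of each cube in $B$ this map is within $O(1/L)$ of a polynomial map of degree less than $m$.

The image of such a polynomial map lies in the zero set of a nonzero polynomial of bounded degree. Indeed, the polynomials of degree at most $\Delta$ in $\nu p+1$ variables form a space of dimension of order $\Delta^{\nu p+1}$. Their compositions with the map lie in a space of dimension $O(\Delta^r)$, and $r\le\nu p$.

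We use the following case of Wongkew's theorem [17]. Inside any ball of fixed radius, the $a$-neighborhood of the zero set of a nonzero real polynomial has volume $O(a)$ for $a\le1$. The constant depends only on the degree, the dimension, and the radius. Since $a\ge1/L$, the $2a$-neighborhood of $S_i$ meets any ball of fixed radius in volume
$$O(ah^{-r})=O(\sqrt a). \tag{9}$$

**Step 3: Choose a time window.** Write $Y=(y,\dots,y^{(\nu-1)})$ and $e=(e_0,\dots,e_{\nu-1})$. Introduce the $O(\log L)$ levels
$$\Lambda=\{0\}\cup\{\pm2^ja:\ j\ge0,\ 2^ja\le L^{\nu+1}\}.$$
Let $b=c_2a$, with the constant $c_2>0$ so small that $(Y,y^{(\nu)})$ changes by at most $a$ in time $b$. For large $L$ there is $(x(0),t_0)\in\mathcal E$ such that, with $W_0=[t_0,t_0+b]$:

- (i) for every $i$ and every $\ell\in\Lambda$, the point $(Y(t_0),y_i^{(\nu)}(t_0)+\ell)$ is more than $2a$ from $S_i$;
- (ii) $\int_{W_0}\sum_{j<\nu}|\rho_j|\,dt\le\varepsilon$;
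- (iii) the times in $W_0$ at which $|e|\le\varepsilon$ have measure at least $b/2$.

Indeed, by (9) and the density bound, (i) fails on a subset of $\mathcal E$ of measure $O(\sqrt a\log L)$. By (8), Fubini's theorem, and Markov's inequality, (ii) and (iii) also fail on sets of measure tending to zero. Fix such a trajectory and window. Call the times in (iii) *good*.

**Step 4: Good times are rare.** Let $U$ be a component of $\{t\in W_0:|e(t)|<a\}$ that contains a good time. For $t\in U$, the vector $(G_0,\dots,G_{\nu-1})(z(t))$ is within $2a$ of $Y(t_0)$. By (i), the continuous function
$$v_i(t)=G_\nu^i(z(t))-y_i^{(\nu)}(t_0)$$
stays more than $2a$ from every level in $\Lambda$. Also $|v_i|\lesssim L^\nu$. Hence $v_i$ stays between two consecutive nonzero levels on $U$. It has constant sign, and its modulus varies by a factor of at most two.

Since $|e_\nu^i-v_i|\le a<|v_i|/2$, the function $e_\nu^i$ also has constant sign on $U$, and
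$$a\le m_i\le|e_\nu^i|\le6m_i,\qquad m_i:=\inf_U|e_\nu^i|. \tag{10}$$
Integrate $\dot e_{\nu-1}^i=e_\nu^i+\rho_{\nu-1}^i$ between good times $t<t'$ in $U$. By (ii), this gives $2\varepsilon\ge m_i(t'-t)-\varepsilon$. Consequently, for every $i$,
$$|\{\text{good times in }U\}|\le3\varepsilon/m_i. \tag{11}$$

If $U=W_0$, then (11) is at most $3a^2<b/2$, contradicting (iii).

Otherwise, $|e|=a$ at an endpoint of $U$. For $j<\nu-1$, integrating (7) from a good time gives $|e_j|\le2\varepsilon+ab<a$ on the closure of $U$. Thus some $|e_{\nu-1}^i|$ equals $a$ at that endpoint. By (10) and (ii),
$$a/2\le a-2\varepsilon\le6m_i|U|.$$
For this $i$, the right side of (11) is at most $36a^2|U|$. Summing over the components $U$, the good times have measure at most $36a^2b<b/2$. This again contradicts (iii). ∎

*Proof of Proposition 1.* Extend $V$ and $G$ from $B$ by composing with the nearest-point projection onto $B$. This preserves their Lipschitz constants. Put $\tau=1/L$ and let $\phi_t$ be the flow of the extended $V$. By Grönwall's inequality, the map
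$$\Xi:B\to L^1([0,1];\mathbb R^p),\qquad \Xi(z)(s)=G(\phi_{\tau s}(z)),$$
has Lipschitz constant $O(1)$. Moreover, the $L^1$ distance from $s\mapsto y(t+\tau s)$ to $\Xi(z(t))$ is at most a constant times the average of $|\eta|+|\rho|$ over $[t,t+\tau]$.

Apply a fixed bounded linear projection of $L^1$ onto the polynomials of degree less than $2\nu$. By Taylor's theorem, (5), and Markov's inequality, on at least half of $\mathcal E$ the vector $(\tau^jy^{(j)}(t))_{j<2\nu}$ is within
$$\beta=c_3\big(\sqrt J+\tau^{2\nu}\big)$$
of an $O(1)$-Lipschitz image of $B$, for a suitable constant $c_3$.

If $\beta\le1$, this neighborhood has volume $O(\beta^{2\nu p-r})=O(\beta^{\nu p})$. The density of the vector on $\mathcal E$ is $O(\tau^{-\nu p(2\nu-1)})$. Therefore $\beta\gtrsim\tau^{2\nu-1}$, which also holds when $\beta>1$. For large $L$ it follows that $\sqrt J\gtrsim L^{-(2\nu-1)}$. ∎

## Appendix C: Proofs for linear models

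**Lemma 3.** *Assume (U). There is an open dense set of $r$-dimensional subspaces with the following property. For every basis $\Phi$ of the subspace, every $M\in\mathbb R^{r\times r}$, and every linear $Z:\mathcal V\to\mathbb R^r$, some $\Psi$ satisfies*
$$\Psi^\top\Phi=I,\qquad \Psi^\top A\Phi=M,\qquad \Psi^\top|_{\mathcal V}=Z.$$

*Proof.* It suffices that the columns of $[\Phi,A\Phi]$ be independent modulo $\mathcal V$. By (U), there is a vector $v$ for which $v,Av,\dots,A^{2r-1}v$ are independent modulo $\mathcal V$. Thus $\Phi=[v,A^2v,\dots,A^{2r-2}v]$ works. The condition depends only on the range of $\Phi$, and it fails only on a proper algebraic set. ∎

*Proof of Theorem 3.* Fix a monic $\chi(s)=s^r+\sum_{j<r}\chi_js^j$. Choose a subspace from Lemma 3 that nearly contains $C^\top$. It has an orthonormal basis with $C\Phi=(\alpha,0,\dots,0)$, where $\alpha$ is as close to $\|C\|$ as we wish. Prescribe $z_j=CA^jx/(\alpha\lambda^j)$ on $\mathcal V$ for $0\le j<r$, and prescribe
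$$(Mz)_j=\lambda z_{j+1}\quad(j<r-1),\qquad (Mz)_{r-1}=-\sum_{j<r}\chi_j\lambda^{j+1-r}z_j.$$
Then $\|M\|\le\lambda+O(1)$ and $\eta=0$. The only nonzero entry of $\rho$ is $\chi(\partial)y/(\alpha\lambda^{r-1})$. Taking $\chi=\chi_*$ and $\lambda=L-O(1)$ proves the upper bound on the limit.

Conversely, take admissible projections along a sequence $L\to\infty$ with $L^{2(r-1)}J$ bounded. Put $c=C\Phi$, $\chi_L(s)=\det(sI-M)$, and $\operatorname{adj}(sI-M)=\sum_{j<r}N_js^j$. Then $\|N_j\|\lesssim L^{r-1-j}$. Moreover, $\|N_0\|\le L^{r-1}$, because this norm is a product of $r-1$ singular values of $M$. From $(\partial-M)z=\rho$ we obtain
$$\chi_L(\partial)(y-\eta)=cN_0\rho+\sum_{j=1}^{r-1}\partial^j(cN_j\rho). \tag{12}$$

Test (12) against products of bounded functions of $x(0)$ and functions in $C_c^\infty(0,T)$. In this weak sense, $\eta$, its derivatives, and the sum on the right all tend to zero. The remaining term satisfies
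$$\mathbb E\int_0^Tw\,|cN_0\rho|^2dt\le\|C\|^2L^{2(r-1)}J. \tag{13}$$
If the coefficients of $\chi_L$ were unbounded, we could divide (12) by their norm and pass to a subsequence. This would give a nonzero $\chi$ of degree at most $r$ with $Q(\chi)=0$, which is excluded.

Along a subsequence, therefore, $\chi_L$ converges to a monic $\chi$, and $cN_0\rho$ converges weakly to $\chi(\partial)y$. Weak lower semicontinuity in (13) gives
$$Q(\chi_*)\le Q(\chi)\le\|C\|^2\liminf L^{2(r-1)}J.$$
This proves the limit. For an asymptotically optimal family it forces $\chi=\chi_*$, since the minimizer is unique. ∎

*Proof of Corollary 1.* Let $h(s)=\sum_{j=1}^re^{-js}$. For $\omega>1$ and small fixed $\kappa>0$, consider
$$y(t)=e^{-t}+\kappa\sqrt\omega\,h(\omega t).$$
Realize it by a diagonal system with eigenvalues $-1,-\omega,\dots,-r\omega$, and append $2r$ unexcited modes with distinct negative eigenvalues. The hypotheses of Theorem 3 hold. Retaining the first $r$ coordinates gives forecast error $O(\kappa)$, uniformly in $\omega$.

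Write $\chi(s)=\omega^rq(s/\omega)$. As $\omega\to\infty$, the quadratic form $\omega^{-2r}Q(\chi)$ converges to
$$Q_\infty(q)=q(0)^2\int_0^Tw\,e^{-2t}dt+\kappa^2w(0)\int_0^\infty|q(\partial)h|^2ds,$$
since its cross term is $O(\omega^{-1/2})$. This limit is positive definite on polynomials of degree at most $r$, because $Q_\infty(q)=0$ forces the $r+1$ roots $0,-1,\dots,-r$. Hence the monic minimizers converge to the monic minimizer $q_*$ of $Q_\infty$.

We claim that $q_*(0)\ne0$. Otherwise, stationarity makes $q_*(\partial)h$ orthogonal to $h,\partial h,\dots,\partial^{r-1}h$. These functions span the same space as $e^{-s},\dots,e^{-rs}$, and that space contains $q_*(\partial)h$. We would get $Q_\infty(q_*)=0$, a contradiction. All roots of $\chi_*$ therefore tend to infinity in modulus as $\omega\to\infty$.

Choose $g\in C_c^\infty(0,T)$ within $\kappa$ of $e^{-t}$ in $L^2$. For large $\omega$, and then for all large $L$, Theorem 3 shows that $\chi_L(-\partial)g/\chi_L(0)$ is within $\kappa$ of $g$. Every forecast solves $\chi_L(\partial)\hat y=0$, so it is orthogonal to this function. Thus $|\langle\hat y,e^{-t}\rangle|\le2\kappa\|\hat y\|$, which implies
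$$\|\hat y-e^{-t}\|^2\ge\|e^{-t}\|^2-4\kappa^2.$$
Since $\|y-e^{-t}\|=O(\kappa)$, a small enough $\kappa$ gives both assertions. ∎

*Proof of attainment in Theorem 4.* Choose a subspace from Lemma 3 that is not contained in $\ker C$. Since $c\ne0$, it has a basis with $C\Phi=c$. Prescribe the matrix $M$ and the encoder
$$Zx=W^{-1}\int_0^\infty e^{sM^\top}c^\top Ce^{sA}x\,ds\qquad(x\in\mathcal V).$$
By the normal equations, $Zx(0)$ minimizes $\|y-ce^{tM}z_0\|$ over $z_0$. Integration by parts gives
$$W\dot z=-c^\top y-M^\top Wz=WMz-c^\top\eta.$$
Hence $\rho+W^{-1}c^\top\eta=0$ and $\xi_2=0$. Finally, $\xi_1=z-\hat z$ tends to zero because $A$ and $M$ are Hurwitz. Integrating (4) over $(0,\infty)$ gives $\|y-\hat y\|=\|\eta\|$. ∎
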